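\documentclass[10pt,onecolumn,journal,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\intS}{\operatorname{int}\Delta_n}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Opinion Dynamics and Social Power Evolution:\\ A Threshold for the Concentration of Power in Friedkin's Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Friedkin's theory of reflected appraisal, the social power that an individual exerts on one issue becomes both her self-weight and her stubbornness on the next. The theory was proposed to explain why power concentrates, but the rigorous analyses known to us either remove stubbornness or hold it fixed. This paper analyzes the full mechanism on strongly connected networks of $n\geq3$ individuals. Let $g$ be the largest ratio between a mean hitting time of a node and the mean return time of that node, for the random walk on the network. If $g<2$, then from almost every initial condition, on a positive fraction of the issues, some individual holds more than $0.47(2-g)$ of all power, however large the group is. The threshold $2$ is sharp, and $0.47$ cannot be replaced by any number above $1/2$. On reciprocal (reversible) networks every trajectory converges. On these networks, from almost every initial condition, all power ends with at most $(n+3)/2$ individuals, and with at most $\lceil 2/(2-g)\rceil$ individuals if $g<2$. The same two bounds hold on reciprocal networks for the stable equilibria of the single-timescale version of the model. For example, from almost every initial condition a large three-dimensional periodic grid ends with at most four leaders, whereas in one or two dimensions nobody ends with more than $O(1/n)$ of the power. Without reciprocity, leadership can rotate forever.
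\end{abstract}

%------------------------------------------
\section{Introduction}
%------------------------------------------

\paragraph*{Problem description and motivation}
Michels' iron law of oligarchy asserts that the control of an enduring organization passes to a few of its members~\cite{Michels}. Friedkin~\cite{F11} proposed a mechanism for such concentration that needs no bureaucracy. The members of a group discuss a sequence of issues, and those who controlled the previous outcome become less open to influence on the next one. Supported by a simulation and an experiment, he argued that, apart from rare exceptions, a single leader emerges.

In his formulation power acts through two channels. It raises the weight that an individual gives to her current opinion, and it raises her attachment to her initial opinion. We ask when this mechanism really concentrates power, how many leaders it leaves, and whether the answer depends on appraisals being slower than opinions.

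\paragraph*{Literature review}
The DeGroot-Friedkin (DF) model of Jia \emph{et al.}~\cite{JMFB15} retains only the first channel. On an irreducible network without star topology, its non-autocratic trajectories converge to one equilibrium, at which everybody has positive power. Later work treats switching networks~\cite{Ye18} and gives a variational interpretation~\cite{Halder}. Experimental evidence on reflected appraisal is reported in~\cite{FJB16}.

Our starting point is the study by Jia, Friedkin and Bullo~\cite{JFB} of the single-timescale DF model, which was also proposed in~\cite{XLB15}. They ask how far the predictions of reflected appraisal are robust to modeling assumptions, and they name the Friedkin-Johnsen opinion process~\cite{FJ11} as a case that remains to be understood.

The closest work on that case is by Mirtabatabaei \emph{et al.}~\cite{M14} and Tian \emph{et al.}~\cite{Tian22}; see also~\cite{Tian25}. In these papers stubbornness is a fixed parameter, and when everybody is somewhat stubborn nobody can lose all power. Remark~2 of~\cite{Tian22} notes that in Friedkin's formulation stubbornness is itself a reflected appraisal, and restricts attention to the fixed case. Alutto \emph{et al.}~\cite{Alutto} let stubbornness vary with a leadership variable that obeys its own differential equation. We know of no earlier theorem on convergence or concentration over general networks for the mechanism with both channels.

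Several of our tools come from game dynamics and optimization. Volume arguments in logarithmic coordinates are classical for replicator equations~\cite{HS98}. Cheung and Piliouras~\cite{CP20} use exponential volume growth to show that multiplicative-weights learning in zero-sum games is driven to extreme strategies. We follow that strategy, and the new ingredient is a bound on volume growth in terms of hitting times that holds on every irreducible network. We also use a convergence theorem for descent methods~\cite{ABS13} and the stable-manifold argument for avoiding saddle points~\cite{Lee19}.

\paragraph*{Statement of contributions}
Section~\ref{sec:model} defines the model on both timescales and introduces the hitting ratio $g$. Section~\ref{sec:irreducible} considers irreducible networks. Theorem~\ref{thm:concentration} shows that, if $g<2$, almost every trajectory repeatedly gives some individual a share of power that does not vanish with the size of the group. It assumes neither symmetry of the network nor convergence of the trajectory. Theorem~\ref{thm:diffuse} is a partial converse for doubly-stochastic networks. Two examples show that the threshold is sharp and that convergence can fail.

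Section~\ref{sec:reciprocal} considers reciprocal networks. Theorem~\ref{thm:reciprocal} proves that all trajectories converge, and it bounds the final number of leaders for almost every initial condition. Theorem~\ref{thm:single} shows that, apart from borderline cases, the same equilibria are locally stable on both timescales. Section~\ref{sec:conclusion} lists open questions, and the Appendices contain the proofs.

Friedkin's prediction is therefore right in a weakened form below an explicit threshold. It is false as a statement about all networks, and even below the threshold there may be several leaders.

%------------------------------------------
\section{The Friedkin model}\label{sec:model}
%------------------------------------------

Throughout, $n\geq3$, and the \emph{relative interaction matrix} $C=(c_{ij})\in\real^{n\times n}$ is row-stochastic and irreducible with zero diagonal. Its \emph{centrality vector} $c>0$ satisfies $c^\top C=c^\top$ and $\one^\top c=1$. We write $L=I-C$ and $\mu=\one/n$. The simplex $\Delta_n$ has vertices $\e_1,\dots,\e_n$, and ``almost every'' refers to Lebesgue measure on $\Delta_n$.

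Given self-weights $x\in\Delta_n$, let $X=\diag(x)$ and let $W(x)=X+(I-X)C$ be the influence matrix. Opinions follow the Friedkin-Johnsen process in which individual $i$ has stubbornness $x_i$:
\begin{equation}\label{eq:FJ}
 y(t+1)=A(x)\,y(t)+Xy(0),\qquad A(x):=(I-X)W(x).
\end{equation}
The opinions converge to $V(x)y(0)$, where $V(x):=(I-A(x))^{-1}X$. The social power of individual $i$ is the average weight of her initial opinion in the final opinions, that is, the $i$th entry of $V(x)^\top\mu$.

Appraisals may be revised after each issue. They may instead be revised after each step of~\eqref{eq:FJ}, using the matrix $V(t)$ for which $y(t)=V(t)y(0)$.

\begin{definition}[The Friedkin model on two timescales]
The \emph{Friedkin model} is the system on $\Delta_n$
\begin{equation}\label{eq:model}
 x(s+1)=F(x(s)):=V(x(s))^\top\mu,\qquad s=0,1,2,\dots
\end{equation}
The \emph{single-timescale Friedkin model} is the system on the set of row-stochastic matrices
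\begin{equation}\label{eq:single}
 V(t+1)=A(x(t))V(t)+\diag(x(t)),\qquad x(t)=V(t)^\top\mu .
\end{equation}
\end{definition}

These are the two systems of~\cite{Tian22}, with the fixed susceptibility matrix replaced by $I-X$.

\begin{lemma}[Basic properties]\label{lem:basic}
For every $x\in\Delta_n$, the matrix $A(x)$ has spectral radius less than $1$ and $V(x)$ is row-stochastic. Define
\[
 f(x):=(I-A(x)^\top)^{-1}\mu,\qquad u_i(x):=(1-x_i)^2f_i(x).
\]
Then $f$ is analytic near $\Delta_n$, $f_i\geq1/n$ on $\Delta_n$, and
\begin{equation}\label{eq:balance}
 F_i(x)=x_if_i(x),\qquad F(x)=\mu-L^\top u(x).
\end{equation}
Moreover, $F$ maps $\intS$ injectively into itself.
\end{lemma}

The \emph{leaders} of an equilibrium $x^*$ are the individuals with $x_i^*>0$. We denote by $\rho(x^*)$ the spectral radius of the derivative of $F$ at $x^*$ on the tangent space $\one^\perp$. The equilibria of~\eqref{eq:single} are exactly the matrices $V(x^*)$ with $F(x^*)=x^*$.

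Consider now the Markov chain with transition matrix $C$. Let $H_{ji}$ be the mean number of steps that it takes to reach $i$ from $j\neq i$. Its mean return time to $i$ is $1/c_i$.

\begin{definition}[Hitting ratio]
The \emph{hitting ratio} of $C$ and the associated \emph{critical share} are
\[
 g:=\max_{j\neq i}c_iH_{ji},\qquad \theta:=1-g/2 .
\]
\end{definition}

From $1/c_i=1+\sum_{j\neq i}c_{ij}H_{ji}\leq1+g/c_i$ we get $g\geq1-1/n$, and so $\theta\leq2/3$. For doubly-stochastic $C$, the condition $g<2$ says that all mean hitting times are less than $2n$.

The complete graph with equal weights and the directed cycle both have $g=1-1/n$. If all off-diagonal weights lie between two fixed positive multiples of $1/n$, then $g=1+O(1/n)$. Indeed, in that case $c_iH_{ji}=1+\sum_{k\geq1}((C^k)_{ii}-(C^k)_{ji})$, and the $k$th term is $O(1/n)$ times a geometrically decaying factor.

%------------------------------------------
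\section{The Friedkin model over irreducible influence networks}\label{sec:irreducible}
%------------------------------------------

\subsection{Short hitting times and concentrated power}

\begin{theorem}[Concentration of power]\label{thm:concentration}
Assume $g<2$. Let $\theta_0:=\theta-\theta^4/6$, so that $\theta_0\geq0.95\,\theta$, and let $\kappa:=\max_ic_i/\min_ic_i$. For almost every $x(0)$, the trajectory of~\eqref{eq:model} has the following properties.
\begin{enumerate}
\item[\rm(i)] (\textbf{Recurrent concentration:}) For every $m\in(0,\theta_0)$,
\[
 \liminf_{T\to\infty}\frac1T\,\#\{s<T:\|x(s)\|_\infty>m\}\ \geq\ \frac{\theta_0-m}{6+3\log\kappa}.
\]
In particular, $\limsup_{s\to\infty}\|x(s)\|_\infty\geq\theta_0$.
\item[\rm(ii)] (\textbf{Limits:}) If $x(s)$ converges to a point $x^*$, then $\|x^*\|_\infty\geq\theta$.
\end{enumerate}
\end{theorem}

An informal calculation explains the number $2$. By~\eqref{eq:balance}, the share of individual $i$ is multiplied by $u_i/(1-x_i)^2$ on each issue. For a small share, the denominator gives a relative gain of about $2x_i$. The numerator falls as $x_i$ grows, because the individual increasingly reaches people whom she has already influenced. The hitting ratio bounds the rate of this loss.

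\begin{remark}[Comparison with the DF model]
On an irreducible doubly-stochastic network, the DF model and its single-timescale version predict equal power~\cite{JMFB15,JFB}. If such a network has $g<2$, Theorem~\ref{thm:concentration} predicts that somebody repeatedly holds a share close to $\theta$ or larger. Thus, in a large group, the democratic prediction of the DF model does not survive the second channel of reflected appraisal.
\end{remark}

\subsection{Locally recurrent interactions and diffuse power}

The same constant $2$ governs the opposite behavior. For an integer $t\geq1$, let
\[
 G_t:=\min_i\sum_{k=0}^{t-1}(C^k)_{ii}
\]
be the least mean number of visits that the chain makes to its starting node before time $t$.

\begin{theorem}[Diffusion of power]\label{thm:diffuse}
Let $C$ be doubly-stochastic. If a trajectory of~\eqref{eq:model} with $x(0)\in\intS$ converges to $x^*$, then for every $t\geq1$
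\[
 \|x^*\|_\infty^2+(G_t-2)\|x^*\|_\infty\leq t/n .
\]
\end{theorem}

Suppose that a family of such networks has $G_t\geq2+\varepsilon$ for fixed $t$ and $\varepsilon>0$. Then all these limits have shares at most $t/(\varepsilon n)$, and so they have at least $\varepsilon n/t$ leaders. For symmetric $C$, convergence is guaranteed by Theorem~\ref{thm:reciprocal}.

\subsection*{Examples on irreducible networks}

\begin{lemma}[A network of pairs]\label{lem:pairs}
Let $k\geq2$ be an integer and let $\gamma>2-2/k$. There is a symmetric $C$ on $n=2k$ nodes, with $g=\gamma$, that has an equilibrium $x^*$ with $k$ leaders of share $1/k$ each and with $\rho(x^*)<1$.
\end{lemma}

This equilibrium attracts an open set of initial conditions. Taking $\gamma=2$ and $k$ large shows that no positive lower bound independent of $n$ holds at $g=2$. Letting $\gamma$ decrease to $2-2/k$ makes $\theta$ increase to $1/k$. Hence neither $\theta_0$ nor $\theta$ in Theorem~\ref{thm:concentration} can be replaced by $(1+\varepsilon)\theta$.

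\begin{lemma}[A network with rotating leadership]\label{lem:rotation}
There is a matrix $C$ with $n=12$ and $g=4/3$ such that, for a nonempty open set of initial conditions, $\limsup_{s\to\infty}x_i(s)=1$ for each of $i=1,2,3$.
\end{lemma}

In this network three individuals take turns at holding nearly all power. The attractor is a heteroclinic cycle of the May-Leonard type~\cite{ML75}.

%------------------------------------------
\section{The Friedkin model over reciprocal influence networks}\label{sec:reciprocal}
%------------------------------------------

We call $C$ \emph{reciprocal} if $c_ic_{ij}=c_jc_{ji}$ for all $i,j$. Equivalently, $C$ is obtained by normalizing the rows of the weight matrix of an undirected graph. In this case $\Lap:=\diag(c)L$ is a symmetric Laplacian, and we denote its pseudoinverse by $\Lap^+$.

\subsection{Appraisals along an issue sequence}

\begin{theorem}[Convergence to an oligarchy]\label{thm:reciprocal}
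Let $C$ be reciprocal. The following statements hold for~\eqref{eq:model}.
\begin{enumerate}
\item[\rm(i)] (\textbf{Convergence:}) The function
\[
 \Psi(x):=\frac12(x-\mu)^\top\Lap^+(x-\mu)-\sum_{i=1}^n\frac{(1-x_i)^3}{3c_i}
\]
satisfies $\Psi(F(x))<\Psi(x)$ unless $F(x)=x$, and every trajectory converges to an equilibrium.
\item[\rm(ii)] (\textbf{Typical limits:}) For almost every $x(0)$, the limit $x^*$ satisfies $\rho(x^*)\leq1$.
\item[\rm(iii)] (\textbf{Number of leaders:}) If an equilibrium $x^*$ with $\rho(x^*)\leq1$ has $k$ leaders, then
\[
 k\leq(n+3)/2\qquad\text{and}\qquad k\leq3+9\tr(C^2).
\]
\item[\rm(iv)] (\textbf{Bounded oligarchy:}) If in addition $g<2$, then at most one of these leaders has a share less than $\theta$, and $k\leq\lceil1/\theta\rceil$. If $C$ is also symmetric, then $k\leq1/\theta$.
\end{enumerate}
\end{theorem}

On every reciprocal network, therefore, at least $(n-3)/2$ individuals lose all their power from almost every initial condition. By Lemma~\ref{lem:pairs}, the first bound in~(iii) is optimal up to the additive constant. On an unweighted graph of minimum degree $d$, the second bound gives $k\leq3+9n/d$. On a symmetric network with $g<1$, such as the complete graph with equal weights, statement~(iv) gives the single leader that Friedkin predicted.

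\subsection{Appraisals on a single timescale}

\begin{theorem}[Stability on a single timescale]\label{thm:single}
Let $C$ be reciprocal and let $F(x^*)=x^*$.
\begin{enumerate}
\item[\rm(i)] (\textbf{Stability:}) If $\rho(x^*)<1$, then $V(x^*)$ is locally exponentially stable for~\eqref{eq:single}.
\item[\rm(ii)] (\textbf{Instability:}) If $\rho(x^*)>1$, then $V(x^*)$ is not Lyapunov stable for~\eqref{eq:single} within the set of row-stochastic matrices.
\end{enumerate}
Consequently, every Lyapunov stable equilibrium of~\eqref{eq:single} obeys Theorem~\ref{thm:reciprocal}(iii) and, when $g<2$, Theorem~\ref{thm:reciprocal}(iv).
\end{theorem}

\begin{remark}[Comparison of the two timescales]
Theorem~\ref{thm:single} is a counterpart for Friedkin's model of the robustness property studied in~\cite{JFB}. It is a local statement. There may be many stable equilibria, and we do not claim that the two systems select the same one.
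\end{remark}

\subsection*{Examples on grids}

\begin{corollary}[Dependence on the dimension]\label{cor:grids}
Let $C$ give equal weight to the nearest neighbors in the periodic grid $(\mathbb{Z}/\ell\mathbb{Z})^d$, where $\ell\geq3$ and $n=\ell^d$.
\begin{enumerate}
\item[\rm(i)] For $d=1,2$, every trajectory of~\eqref{eq:model} starting in $\intS$ converges to a limit with $\|x^*\|_\infty\leq K/n$, where $K$ is an absolute constant.
\item[\rm(ii)] For $d=3$ and all sufficiently large $\ell$, almost every trajectory converges to an equilibrium with at most four leaders.
\end{enumerate}
\end{corollary}

All these networks have uniform centrality scores, so the DF model does not distinguish between them.

%------------------------------------------
\section{Conclusion}\label{sec:conclusion}
%------------------------------------------

We have analyzed reflected appraisal when power determines both self-weight and stubbornness. If the hitting ratio of an irreducible network is below $2$, almost every trajectory repeatedly concentrates power, and this threshold cannot be improved. On reciprocal networks all trajectories converge, and for almost every initial condition the number of surviving leaders obeys explicit bounds. On these networks the bounds also apply to the stable equilibria of the single-timescale model.

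Three questions remain open. We do not know whether $\theta_0$ can be replaced by $\theta$ for trajectories that do not converge. We have no bound on the number of leaders without reciprocity. Finally, the global behavior of the single-timescale model is not determined here.

\appendices

%------------------------------------------
\section{Proof of Lemma~\ref{lem:basic}}
%------------------------------------------
\begin{IEEEproof}
Row $i$ of the nonnegative matrix $A(x)$ sums to $1-x_i$, and it equals row $i$ of $C$ if $x_i=0$. By irreducibility of $C$, every node has a path in the digraph of $A(x)$ to a node whose row sum is less than $1$. So the spectral radius is less than $1$, the function $f$ is analytic near $\Delta_n$, and $f=\sum_{k\geq0}(A^\top)^k\mu\geq\mu$ on $\Delta_n$. Direct expansion gives
\begin{equation}\label{eq:IA}
 I-A(x)=X+(I-X)^2L .
\end{equation}
Hence $(I-A)\one=x$ and $V\one=\one$. Also $F=Xf$, and $(I-A^\top)f=\mu$ reads $Xf+L^\top u=\mu$. This proves~\eqref{eq:balance}.

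When $x$ is not a vertex, we use the following notation in all the proofs:
\[
 z_i:=\frac{x_i}{(1-x_i)^2},\qquad Z:=\diag(z),\qquad \eta_i:=\frac{1+x_i}{1-x_i}.
\]
Equations~\eqref{eq:balance} and~\eqref{eq:IA} give
\begin{equation}\label{eq:Z}
 F=Zu,\qquad (L^\top+Z)u=\mu,\qquad V=(L+Z)^{-1}Z .
\end{equation}
These identities hold in a neighborhood of $x$ in $\real^n$. Since $u_i\,dz_i/dx_i=\eta_if_i$, differentiating them and $F=\mu-L^\top u$ yields
\begin{equation}\label{eq:DF}
 DF(x)=L^\top(L^\top+Z)^{-1}\diag(\eta_if_i)=(I-V^\top)\diag(\eta_if_i).
\end{equation}

The interior is invariant because $f>0$. Suppose $F(x)=F(\tilde x)$ for two interior points. By~\eqref{eq:balance}, $u(\tilde x)=u(x)+\alpha c$ for some real $\alpha$. If $\alpha>0$, then $F=Zu$ gives $\tilde z_i<z_i$, and hence $\tilde x_i<x_i$, for every $i$. This is impossible on the simplex. The case $\alpha<0$ is symmetric. So $\alpha=0$ and $\tilde x=x$.
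\end{IEEEproof}

%------------------------------------------
\section{Proof of Theorem~\ref{thm:concentration}}
%------------------------------------------

We show that $F$ expands a certain volume wherever all shares are small, and that sustained expansion is impossible. Since $C$ is irreducible, $\adj(L)=\tau\one c^\top$ for some $\tau>0$.

\begin{lemma}[A determinant bound]\label{lem:det}
For every $z\in\real^n_{\geq0}$,
\[
 \det(L+\diag(z))\leq\tau\sum_{i}c_iz_i\prod_{j\neq i}(1+gz_j).
\]
\end{lemma}
\begin{IEEEproof}
For a set $U$ of nodes, let $c(U)=\sum_{i\in U}c_i$, and let $T(U)$ be the principal minor of $L$ obtained by deleting the rows and columns in $U$. The empty determinant is $1$. Then $T(\emptyset)=0$, $T(\{i\})=\tau c_i$, and $T(U)>0$ for nonempty $U$. We claim that
\begin{equation}\label{eq:minor}
 T(U)\leq\tau\,c(U)\,g^{|U|-1}.
\end{equation}

Let $|U|\geq2$. For the chain started at $j\in U$, let $t_j$ be the mean time of its first return to $U$, and let $\epsilon_j$ be the probability that this return is not at $j$. The Schur complement formula gives
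\[
 \frac{T(U\setminus\{j\})}{T(U)}=1-C_{j,U^c}(I-C_{U^cU^c})^{-1}C_{U^c,j}=\epsilon_j .
\]
Kac's formula~\cite[Ch.~2]{AF} states that $\sum_{j\in U}c_jt_j=1$. We may therefore choose $j\in U$ with $t_j\leq1/c(U)$. Splitting the return to $j$ at the first return to $U$, we obtain
\[
 \frac1{c_j}\leq t_j+\epsilon_j\max_{k\neq j}H_{kj}\leq\frac1{c(U)}+\frac{g\,\epsilon_j}{c_j}.
\]
Thus $\epsilon_j\geq c(U\setminus\{j\})/(g\,c(U))$, that is,
\[
 \frac{T(U)}{c(U)}\leq g\,\frac{T(U\setminus\{j\})}{c(U\setminus\{j\})}.
\]
Induction on $|U|$ proves~\eqref{eq:minor}. Substituting~\eqref{eq:minor} into $\det(L+\diag(z))=\sum_UT(U)\prod_{i\in U}z_i$ proves the lemma.
\end{IEEEproof}

We next compute the determinant of $DF(x)$ on $\one^\perp$ for $x\in\intS$. The range of $DF$ lies in $\one^\perp$, so this determinant equals $\tr\adj(DF)$. By~\eqref{eq:DF},
\[
 \adj(DF)=\frac{\prod_i\eta_if_i}{\det(L+Z)}\,\diag(\eta_if_i)^{-1}(L^\top+Z)\,\tau c\one^\top .
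\]
Since $L^\top c=0$,
\begin{equation}\label{eq:detDF}
 \det\big(DF|_{\one^\perp}\big)=\frac{\tau\prod_i\eta_if_i}{\det(L+Z)}\sum_i\frac{c_iz_i}{\eta_if_i}>0 .
\end{equation}
Together with Lemma~\ref{lem:basic}, this shows that $F$ is a diffeomorphism of $\intS$ onto its image. Define a measure on $\intS$ by
\[
 d\nu=\frac{c^\top x}{x_1\cdots x_n}\,dx_1\cdots dx_{n-1}.
\]
It has the same null sets as Lebesgue measure. The Jacobian of $F$ with respect to $\nu$ is
\begin{equation}\label{eq:Jac}
 \Jac(x)=\frac{c^\top F(x)}{c^\top x}\cdot\frac{\tau\prod_i\eta_i}{\det(L+Z)}\sum_i\frac{c_iz_i}{\eta_if_i}.
\end{equation}

\begin{lemma}[No sustained expansion]\label{lem:volume}
For almost every $x(0)$,
\[
 \limsup_{T\to\infty}\frac1T\sum_{s<T}\log\Jac(x(s))\leq0 .
\]
\end{lemma}
\begin{IEEEproof}
For $0<\varepsilon<1/n$, let $K_\varepsilon=\{x\in\Delta_n:x_i\geq\varepsilon\text{ for all }i\}$. Every point has some coordinate $x_i\geq1/n$. On that part of $K_\varepsilon$, use the other coordinates as variables; the density of $\nu$ is then at most $n\prod_{j\neq i}x_j^{-1}$. Hence $\nu(K_\varepsilon)\leq n^2\log^{n-1}(1/\varepsilon)$.

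Because $f_i\geq1/n$, the $T$th iterate of $F$ maps $K_\varepsilon$ into $K_{\varepsilon n^{-T}}$. By injectivity and a change of variables,
\[
 \int_{K_\varepsilon}\prod_{s<T}\Jac(x(s))\,d\nu(x(0))\leq\nu(K_{\varepsilon n^{-T}})=O(T^{n-1}).
\]
So $\sum_{T\geq1}T^{-n-1}\prod_{s<T}\Jac(x(s))$ has a finite integral over $K_\varepsilon$, and it is finite almost everywhere there. At such points the products grow at most polynomially in $T$. Letting $\varepsilon\to0$ along a sequence completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:concentration}]
The bound $\theta_0\geq0.95\,\theta$ follows from $\theta\leq2/3$. For a non-vertex $x$, set
\[
 q_i:=(1-x_i)^2+gx_i=1-2\theta x_i+x_i^2,\qquad a_i:=(1-x_i^2)^{-1/2},\qquad
 r_i:=\frac{\eta_i}{1+gz_i}=\frac{1-x_i^2}{q_i}.
\]
Then $z_i/\eta_i=x_ia_i^2$ and $z_i/(1+gz_i)=x_i/q_i=x_ia_i^2r_i$. Write $\av{h}=\sum_ip_ih_i$ for the average with weights $p_i=c_ix_i/c^\top x$, so that $c^\top F/c^\top x=\av f$. For interior $x$, equation~\eqref{eq:Jac}, Lemma~\ref{lem:det} and the Cauchy-Schwarz inequality give
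\begin{equation}\label{eq:lower}
 \Jac(x)\ \geq\ \frac{\av f\av{a^2/f}}{\av{a^2r}}\prod_ir_i\ \geq\ \frac{\av a^2}{\av{a^2r}}\prod_ir_i .
\end{equation}

\emph{Step 1: expansion when all shares are small.}
Suppose $\|x\|_\infty\leq m<\theta$. Then
\[
 \frac{r_i-1}{r_i+1}=\frac{x_i(\theta-x_i)}{1-\theta x_i}\geq x_i(\theta-m).
\]
Since $\log r\geq2(r-1)/(r+1)$ for $r\geq1$, and since $m\leq2/3$,
\begin{equation}\label{eq:prod}
 \log\frac{\prod_ir_i}{\max_ir_i}\geq2(\theta-m)(1-m)\geq\frac23(\theta-m).
\end{equation}
Let $\sigma=\sqrt{1-m^2}\geq\sqrt5/3$. As $1\leq a_i\leq1/\sigma$, we have
\[
 \av{a^2}\leq(1+1/\sigma)\av a-1/\sigma\leq\frac{(1+\sigma)^2}{4\sigma}\av a^2,
\]
and
\[
 \frac{(1+\sigma)^2}{4\sigma}=1+\frac{m^4}{4\sigma(1+\sigma)^2}\leq1+\frac{m^4}9 .
\]
Using $\av{a^2r}\leq\av{a^2}\max_ir_i$ in~\eqref{eq:lower}, we conclude that
\begin{equation}\label{eq:expand}
 \log\Jac(x)\geq\frac23(\theta-m)-\frac{m^4}9\geq\frac23(\theta_0-m).
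\end{equation}

\emph{Step 2: a lower bound at all interior points.}
We have $5/9\leq1-\theta^2\leq q_i\leq1+x_i^2$, and so $\av{a^2r}=\av{1/q}\leq9/5$. If $x_i\leq1/2$, then
\[
 r_i\geq\frac{1-x_i^2}{1+x_i^2}\geq1-x_i\geq4^{-x_i}.
\]
If all shares are at most $1/2$, then~\eqref{eq:lower} and $\av a\geq1$ give $\Jac\geq5/36$. Otherwise some $x_j>1/2$. In that case $p_j\geq1/(2\kappa)$, so that $r_j\av a^2\geq p_j^2/q_j\geq1/(8\kappa^2)$, while $\prod_{i\neq j}r_i\geq1/2$. In both cases $\Jac\geq5/(144\kappa^2)$, and therefore
\begin{equation}\label{eq:floor}
 \log\Jac(x)\geq-\Lambda,\qquad\Lambda:=3.4+2\log\kappa .
\end{equation}

\emph{Step 3: conclusion.}
Fix an interior $x(0)$ for which Lemma~\ref{lem:volume} holds.

For statement~(i), let $\varepsilon=\frac23(\theta_0-m)\in(0,4/9)$, and let $\beta_T$ be the fraction of the issues $s<T$ with $\|x(s)\|_\infty>m$. By~\eqref{eq:expand} and~\eqref{eq:floor}, $\limsup_T[(1-\beta_T)\varepsilon-\beta_T\Lambda]\leq0$. Hence
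\[
 \liminf_T\beta_T\geq\frac{\varepsilon}{\varepsilon+\Lambda}\geq\frac{\varepsilon}{4+2\log\kappa}=\frac{\theta_0-m}{6+3\log\kappa}.
\]

For statement~(ii), suppose that $x(s)\to x^*$ and $m:=\|x^*\|_\infty<\theta$. The point $x^*$ is an equilibrium, so $f_i(x^*)=1$ whenever $x_i^*>0$. The middle expression in~\eqref{eq:lower} is continuous at $x^*$, where it equals $\av{a^2}\prod_ir_i/\av{a^2r}$. By~\eqref{eq:prod} this number exceeds $1$. Thus $\liminf_s\log\Jac(x(s))>0$, which contradicts Lemma~\ref{lem:volume}.
\end{IEEEproof}

%------------------------------------------
\section{Proof of Theorem~\ref{thm:diffuse}}
%------------------------------------------
\begin{IEEEproof}
If $f_j(x^*)>1$, the positive sequence $x_j(s)$ would eventually grow geometrically. So $f_j(x^*)\leq1$ for all $j$, and $u:=u(x^*)\leq\one$. Choose $i$ with $x_i^*=M:=\|x^*\|_\infty$. Then $f_i(x^*)=1$ and $u_i=(1-M)^2$. By~\eqref{eq:balance}, $C^\top u-u=x^*-\mu$, and hence
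\[
 (C^\top)^tu-u=\sum_{k=0}^{t-1}(C^\top)^k(x^*-\mu).
\]
The matrix $C^\top$ is row-stochastic. So the $i$th entry on the left is at most $1-(1-M)^2=2M-M^2$, and the $i$th entry on the right is at least $G_tM-t/n$.
\end{IEEEproof}

%------------------------------------------
\section{Proof of Theorem~\ref{thm:reciprocal}}
%------------------------------------------

Let $D=\diag(c)$. Reciprocity gives $L^\top=\Lap D^{-1}$, so~\eqref{eq:balance} implies
\begin{equation}\label{eq:potential}
 \Lap^+(F(x)-\mu)+D^{-1}u(x)\in\real\one .
\end{equation}
For a set $S$ of nodes, let $\mathcal T_S$ be the space of vectors supported on $S$ whose entries sum to zero.

\begin{lemma}[Linearization]\label{lem:linear}
Let $C$ be reciprocal and let $x$ be an equilibrium with set of leaders $S$. The eigenvalues of $DF(x)$ on $\one^\perp$ are the numbers $f_j(x)$ for $j\notin S$, together with the eigenvalues on the invariant subspace $\mathcal T_S$. The latter are real and positive. They are all at most $1$ if and only if
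\begin{equation}\label{eq:second}
 \delta^\top\Lap^+\delta\geq\sum_{i\in S}\frac{2(1-x_i)}{c_i}\,\delta_i^2\qquad\text{for all }\delta\in\mathcal T_S,
\end{equation}
and they are all less than $1$ if~\eqref{eq:second} is strict for $\delta\neq0$.
\end{lemma}
\begin{IEEEproof}
For $j\notin S$, row $j$ of $DF(x)$ is $f_j\e_j^\top$, because $F_j=x_jf_j$. This proves the first assertion. If $|S|=1$, then $\mathcal T_S=\{0\}$, so assume $|S|\geq2$.

Let $\delta\in\mathcal T_S$ and $\delta'=DF(x)\delta$, and let $\dot u$ be the derivative of $u$ in the direction $\delta$. Since $F=Zu$ and $f_i=1$ on $S$, we have $\delta_i'=\eta_i\delta_i+z_i\dot u_i$ for $i\in S$. By~\eqref{eq:potential}, $\Lap^+\delta'+D^{-1}\dot u\in\real\one$. Hence, for all $\xi\in\mathcal T_S$,
\[
 \sum_{i\in S}\frac{\xi_i\delta_i'}{c_iz_i}+\xi^\top\Lap^+\delta'=\sum_{i\in S}\frac{\eta_i\xi_i\delta_i}{c_iz_i}.
\]
Each side is a symmetric positive definite bilinear form on $\mathcal T_S$. The eigenvalues of $\delta\mapsto\delta'$ are the generalized eigenvalues of the right form with respect to the left form. The remaining assertions follow from $(\eta_i-1)/z_i=2(1-x_i)$.
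\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reciprocal}]
\emph{Statement (i).}
Let $x'=F(x)$ and $d=x'-x$, so that $d_i=x_i(f_i-1)$. Expanding about $x'$ and using~\eqref{eq:potential}, we find that the quadratic part of $\Psi$ decreases by
\[
 \frac12d^\top\Lap^+d+\sum_i\frac{u_id_i}{c_i}.
\]
For $x_i>0$ we have $u_id_i=(1-x_i)^2(d_i+d_i^2/x_i)$, and for $x_i=0$ we have $d_i=0$. The cubic part decreases by $\sum_ic_i^{-1}[-(1-x_i)^2d_i+(1-x_i)d_i^2-d_i^3/3]$. Adding the two parts,
\[
 \Psi(x)-\Psi(x')=\frac12d^\top\Lap^+d+\sum_{i:\,x_i>0}\frac{d_i^2}{c_i}\Big(\frac{1-x_i}{x_i}-\frac{d_i}3\Big).
\]
The spectrum of $D^{-1/2}\Lap D^{-1/2}$ lies in $[0,2]$ and $d\in\one^\perp$, so $d^\top\Lap^+d\geq\frac12\sum_id_i^2/c_i$. Also $d_i\leq1-x_i\leq(1-x_i)/x_i$. Since $\frac14+\frac23\frac{1-x_i}{x_i}\geq\frac1{4x_i}$ and $c_i\leq1$,
\begin{equation}\label{eq:descent}
 \Psi(x)-\Psi(x')\geq\frac14\omega^2,\qquad\omega^2:=\sum_ix_i(f_i-1)^2 .
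\end{equation}
This proves strict decrease away from equilibria.

For convergence we use the following case of~\cite[Theorem~2.9]{ABS13}. Let $P$ be a polynomial on the unit sphere, and let $w(s)$ be a sequence on the sphere. Suppose that, for some constants $\alpha,\beta>0$ and all $s$,
\begin{align*}
 P(w(s))-P(w(s+1))&\geq\alpha\|w(s+1)-w(s)\|^2,\\
 \|\operatorname{grad}P(w(s+1))\|&\leq\beta\|w(s+1)-w(s)\|,
\end{align*}
where the gradient is taken along the sphere. Then $w(s)$ converges.

Take $w_i=\sqrt{x_i}$ and $P(w)=\Psi(w_1^2,\dots,w_n^2)$, and let $\bar f$ bound all $f_i$ on $\Delta_n$. From $\|w'-w\|^2=\sum_ix_i(\sqrt{f_i}-1)^2$ we get
\[
 \|w'-w\|\leq\omega\leq(1+\bar f^{1/2})\|w'-w\|.
\]
So~\eqref{eq:descent} gives the first hypothesis. By~\eqref{eq:potential}, $\partial_i\Psi(x')$ equals $[(1-x_i')^2-f_i(1-x_i)^2]/c_i$ plus a constant independent of $i$. That constant contributes only a normal component to the gradient of $P$. The bracket is at most $2|d_i|+|f_i-1|\leq3|f_i-1|$ in absolute value. Therefore
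\[
 \|\operatorname{grad}P(w')\|^2\leq36\sum_i\frac{x_i'(f_i-1)^2}{c_i^2}\leq\frac{36\bar f}{\min_ic_i^2}\,\omega^2,
\]
which gives the second hypothesis. Thus $x(s)$ converges, and its limit is an equilibrium by continuity.

\emph{Statement (ii).}
The map $F$ is analytic on a neighborhood of $\Delta_n$ in the hyperplane $\one^\top x=1$, and it takes values in that hyperplane. By Lemma~\ref{lem:linear}, it is a local diffeomorphism at every equilibrium. If $\rho(x^*)>1$, the center-stable manifold theorem~\cite[Theorem~III.7]{Shub} gives an open neighborhood of $x^*$ with the following property: the points whose forward orbits stay in it lie on an embedded $C^1$ disc of positive codimension.

Countably many such neighborhoods cover all equilibria with $\rho>1$. A trajectory converging to one of these equilibria eventually stays in one of the neighborhoods, and so it meets one of countably many null sets. By~\eqref{eq:detDF}, preimages in $\intS$ of null sets under iterates of $F$ are null. The boundary of $\Delta_n$ is null as well.

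\emph{Statement (iii).}
Write $x=x^*$, let $S$ be the set of leaders, and let $N$ be its complement. We may assume $k\geq2$, and~\eqref{eq:second} holds by Lemma~\ref{lem:linear}. Put
\[
 b_i=\frac1{2(1-x_i)},\qquad Q=C_{SN}(I-C_{NN})^{-1}C_{NS},
\]
with $Q=0$ if $N$ is empty. The matrices $D_SC_{SS}$ and $D_SQ$ are symmetric and nonnegative, and $C_{SS}+Q$ is row-stochastic.

Extend $\psi\in\real^S$ to $\phi\in\real^n$ by $\phi_N=(I-C_{NN})^{-1}C_{NS}\psi$. Then $\delta:=\Lap\phi\in\mathcal T_S$, and
\[
 \mathcal E(\psi):=\psi^\top D_S(I-C_{SS}-Q)\psi=\phi^\top\Lap\phi=\sum_{i\in S}\psi_i\delta_i=\delta^\top\Lap^+\delta .
\]
By the Cauchy-Schwarz inequality and~\eqref{eq:second}, $\mathcal E(\psi)^2\leq\mathcal E(\psi)\sum_{i\in S}c_ib_i\psi_i^2$. Hence
\begin{equation}\label{eq:energy}
 \mathcal E(\psi)\leq\sum_{i\in S}c_ib_i\psi_i^2 .
\end{equation}

Let $S_0=\{i\in S:x_i\leq1/4\}$. Then $|S_0|\geq k-3$, and $b_i\leq2/3$ on $S_0$. Adding a constant to $\psi$ does not change $\mathcal E$. So~\eqref{eq:energy}, applied to $\psi=\e_i-\varepsilon\one$ with small $\varepsilon>0$, gives $1-Q_{ii}<b_i$. In particular $Q_{ii}>1/3$ on $S_0$.

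Suppose $|S_0|>|N|$. Then some $\psi\neq0$ supported on $S_0$ has $C_{NS}\psi=0$, and so $Q\psi=0$. The off-diagonal entries in row $i$ of $Q-C_{SS}$ have absolute values summing to at most $1-Q_{ii}$. Using symmetry and $2|\psi_i\psi_j|\leq\psi_i^2+\psi_j^2$, we get
\[
 \mathcal E(\psi)=\psi^\top D_S(I-C_{SS}+Q)\psi\geq2\sum_{i\in S_0}c_iQ_{ii}\psi_i^2>\frac23\sum_{i\in S_0}c_i\psi_i^2 .
\]
This contradicts~\eqref{eq:energy}. Hence $k-3\leq n-k$, which is the first bound.

The extensions $\phi$ of vectors supported on $S_0$ form a space of dimension $|S_0|$. On this space $\phi^\top\Lap\phi\leq\frac23\phi^\top D\phi$, by~\eqref{eq:energy}. By the Courant-Fischer theorem, at least $|S_0|$ eigenvalues of $C$ are at least $1/3$. All eigenvalues of $C$ are real, so $|S_0|\leq9\tr(C^2)$. This gives the second bound.

\emph{Statement (iv).}
The case $k=1$ is immediate. For distinct leaders $i,j$, take $\delta=\e_i-\e_j$ in~\eqref{eq:second}. The commute time identity~\cite[Ch.~3]{AF} gives $\delta^\top\Lap^+\delta=H_{ij}+H_{ji}\leq g/c_i+g/c_j$. Since $g=2(1-\theta)$,
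\[
 \frac{x_i-\theta}{c_i}+\frac{x_j-\theta}{c_j}\geq0 .
\]
So at most one leader has a share below $\theta$. Every leader has a positive share, and hence $(k-1)\theta<1$, that is, $k\leq\lceil1/\theta\rceil$. If $C$ is symmetric, then $c=\mu$ and $x_i+x_j\geq2\theta$. Averaging over all pairs of leaders gives $1/k\geq\theta$.
\end{IEEEproof}

%------------------------------------------
\section{Proof of Theorem~\ref{thm:single}}
%------------------------------------------
\begin{IEEEproof}
Let $S$ be the set of leaders. Below, $A,V,X,Z,f,\eta$ are evaluated at $x^*$. By~\eqref{eq:IA}, the linearization of~\eqref{eq:single} acts on matrices $Y$ with zero row sums by
\begin{equation}\label{eq:lin}
 Y\mapsto AY+\diag(Y^\top\mu)B,\qquad B:=I-V+2(I-X)LV .
\end{equation}

\emph{Columns outside $S$.}
In~\eqref{eq:single}, the $j$th column $v(t)$ of $V(t)$ obeys
\begin{equation}\label{eq:column}
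 v(t+1)=\big(A(x(t))+\e_j\mu^\top\big)v(t).
\end{equation}
For $j\notin S$ this column vanishes at the equilibrium, so its linearized dynamics has the nonnegative matrix $A+\e_j\mu^\top$. From $f^\top=\mu^\top+f^\top A$ we get
\begin{equation}\label{eq:left}
 f^\top(A+\e_j\mu^\top)=f^\top+(f_j-1)\mu^\top .
\end{equation}
Since $f$ and $\mu$ are positive, this matrix has spectral radius less than $1$ if $f_j<1$.

If $f_j>1$, then~\eqref{eq:column} and~\eqref{eq:left} give $f^\top v(t+1)\geq(1+\varepsilon)f^\top v(t)$ for some $\varepsilon>0$, as long as $V(t)$ is in a fixed neighborhood of $V$. Every trajectory whose $j$th column is nonzero therefore leaves that neighborhood, and the equilibrium is unstable.

\emph{Columns in $S$.}
Let $\mathcal Y$ be the space of matrices with zero row sums whose columns outside $S$ vanish. If $|S|=1$, then $\mathcal Y=\{0\}$ and both statements are proved. Assume $|S|\geq2$. The equilibrium equation $(I-X)^2LV=X(I-V)$ gives $B=\diag(\eta)(I-V)$.

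Let $J=(B_{SS})^\top$. By~\eqref{eq:DF}, $J$ is the $S\times S$ block of $DF(x^*)$. Its range lies in $\mathcal T_S$, so its nonzero eigenvalues are those of $DF(x^*)$ on $\mathcal T_S$. The matrix $DZV=DZ(\Lap+DZ)^{-1}DZ$ is symmetric, and $V_{SS}$ is row-stochastic. Hence $R:=(I-V_{SS}^\top)D_SZ_S$ is symmetric and positive semidefinite. With $\Omega=\diag(\eta_i/(c_iz_i))_{i\in S}$ we have $J=R\Omega$. So $J$ is diagonally similar to the positive semidefinite matrix $\tilde J=\Omega^{1/2}R\Omega^{1/2}$, and $\|\tilde J\|_2$ is the spectral radius of $J$.

For complex $\lambda$ with $|\lambda|\geq1$, let
\[
 \varphi(\lambda)=(\lambda I-A^\top)^{-1}\mu=\sum_{k\geq0}\lambda^{-k-1}(A^\top)^k\mu,\qquad\Phi(\lambda)=\diag(\varphi_i(\lambda))_{i\in S}.
\]
For $i\in S$ we have $|\varphi_i(\lambda)|\leq\varphi_i(1)=f_i=1$. The eigenvalue equation for~\eqref{eq:lin} reads $Y=(\lambda I-A)^{-1}\diag(\delta)B$, where $\delta=Y^\top\mu$. The rows of $B$ indexed by $S$ are supported on $S$ and sum to zero. So this equation has a nonzero solution in the complexification of $\mathcal Y$ exactly when $\delta_S=J\Phi(\lambda)\delta_S$ has a nonzero solution. Equivalently, $1$ is an eigenvalue of $\tilde J\Phi(\lambda)$.

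For statement~(i), all $f_j$ with $j\notin S$ are less than $1$. So an eigenvector of~\eqref{eq:lin} with $|\lambda|\geq1$ has zero columns outside $S$. But $\|\tilde J\Phi(\lambda)\|_2\leq\|\tilde J\|_2<1$, so no such eigenvector exists.

For statement~(ii), by Lemma~\ref{lem:linear} it remains to treat the case $\|\tilde J\|_2>1$. For real $\lambda\geq1$, the matrix $\tilde J\Phi(\lambda)$ is similar to $\Phi(\lambda)^{1/2}\tilde J\Phi(\lambda)^{1/2}$. Its largest eigenvalue is continuous in $\lambda$, exceeds $1$ at $\lambda=1$, and tends to $0$ as $\lambda\to\infty$. So~\eqref{eq:lin} has an eigenvalue $\lambda>1$ on $\mathcal Y$.

The row-stochastic matrices whose columns outside $S$ vanish form an invariant face, with tangent space $\mathcal Y$. Since $x^*$ is not a vertex, $A$ is irreducible and $(I-A)^{-1}$ is positive. Hence $V$ lies in the relative interior of this face. The eigenvalue $\lambda>1$ then implies instability.
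\end{IEEEproof}

%------------------------------------------
\section{Proofs for the examples}
%------------------------------------------

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pairs}]
Divide the nodes into $k$ pairs, and let $\Pi$ be the permutation matrix that exchanges partners. For $a\in[0,1)$, let $b=(1-a)/(n-1)$ and $C=a\Pi+b(\one\one^\top-I)$. On $\one^\perp$ we have $L=(1+b)I-a\Pi$, whose inverse is $\alpha I+\beta\Pi$ with
\[
 \alpha=\frac{1+b}{(1+b)^2-a^2},\qquad\beta=\frac{a}{(1+b)^2-a^2},\qquad\alpha-\beta=\frac1{1+a+b}<1 .
\]
For symmetric $C$, one has $c_iH_{ji}=(L^+)_{ii}-(L^+)_{ji}$~\cite[Ch.~2]{AF}. This equals $\alpha-\beta$ for partners and $\alpha$ for other pairs of nodes, so $g=\alpha$. Now $\alpha=1-1/n$ at $a=0$, and $\alpha\to\infty$ as $a\to1$. We can therefore choose $a$ with $\alpha=\gamma$.

Let $S$ contain one node from each pair, and let $x^*$ be uniform on $S$. Put
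\[
 u=\big((1-1/k)^2+\alpha/k\big)\one-(\alpha I+\beta\Pi)x^* .
\]
Then $Lu=\mu-x^*$, and $u_i=(1-1/k)^2$ on $S$, so that $Zu=x^*$. By~\eqref{eq:Z}, $u=u(x^*)$ and $F(x^*)=x^*$. For $j\notin S$,
\[
 f_j=u_j=(1-1/k)^2+(\alpha-\beta)/k<1 .
\]
For nonzero $\delta\in\mathcal T_S$, we have $\delta^\top\Lap^+\delta=n\gamma\|\delta\|^2>2n(1-1/k)\|\delta\|^2$. Lemma~\ref{lem:linear} gives $\rho(x^*)<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rotation}]
Take three candidates $1,2,3$, indexed modulo $3$, and give each of them three followers. Candidate $i$ gives weight $1/3$ to each of her followers. Each follower of $i$ gives weight $1/2$ to $i$ and weight $1/2$ to $i+1$.

The centrality scores are $1/6$ for candidates and $1/18$ for followers. The chain takes $4$ steps on average to move from candidate $i$ to candidate $i+1$. So the largest mean hitting time of a candidate is $8$. For a follower $l$ of $i$, the return time identity reads $18=1+\frac12H_{il}+\frac12(8+H_{il})$. Thus $H_{il}=13$, and the largest mean hitting time of $l$ is $21$. Hence $g=\max\{8/6,21/18\}=4/3$.

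Let $\Gamma$ be the boundary of the triangle with vertices $\e_1,\e_2,\e_3$. For $x\in\Gamma$, equation~\eqref{eq:balance} reduces to
\begin{equation}\label{eq:triangle}
 f_l=u_l=\frac1{12}+\frac{u_i}3\quad\text{for a follower $l$ of $i$},\qquad F_i=\frac13+\frac{u_{i-1}-u_i}2 .
\end{equation}
Some candidate has $f_i\leq1$, and hence $u_i\leq1$. By~\eqref{eq:triangle}, the values $u_1,u_2,u_3$ differ by at most $4/3$. So they are all at most $7/3$, and $f_l\leq31/36$ on $\Gamma$ for every follower $l$. At $\e_i$ we have $u_i=0$, and~\eqref{eq:triangle} gives $f_{i-1}=4/3$ and $f_{i+1}=2/3$, while $f_i=1$.

On the open edge between $\e_i$ and $\e_{i-1}$, let $\xi=x_{i-1}$ and $\xi'=F_{i-1}(x)$. Since $F_{i+1}=0$, equation~\eqref{eq:triangle} gives $\xi'=2/3+(u_i-u_{i-1})/2$. If $\xi'\leq\xi$, then $u_{i-1}\leq(1-\xi)^2$ and $u_i\geq\xi^2$, whence $\xi'\geq\xi+1/6$, a contradiction. So $\xi'>\xi$, and orbits on this edge converge to $\e_{i-1}$. By compactness, orbits in $\Gamma$ spend a uniformly bounded number of steps outside any given neighborhood of the three vertices.

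At the vertices, $f_1f_2f_3=8/9$. So there is an integer $T$ such that, along any $T$ steps of an orbit in $\Gamma$, the product of the values of $f_1f_2f_3$ is less than $1/2$, and the same holds for each $f_l$. By continuity this remains true for orbits starting near $\Gamma$. The function $P(x)=x_1x_2x_3+\sum_lx_l$ vanishes exactly on $\Gamma$. For small $\varepsilon$, the $T$th iterate of $F$ thus reduces $P$ by at least half on $\{P<\varepsilon\}$. All trajectories starting in this set approach $\Gamma$.

Take such a trajectory in $\intS$. Its limit set is a nonempty closed invariant subset of $\Gamma$, so it contains some vertex $\e_i$. For small $\zeta$, on the set $\{x:x_j\leq\zeta\text{ for all }j\neq i\}$, each step multiplies $x_{i-1}$ by a factor in $[7/6,2]$ and decreases every $x_j$ with $j\notin\{i-1,i\}$. The trajectory therefore leaves this set after each visit. The exit points that follow closer and closer approaches to $\e_i$ accumulate on the open edge between $\e_i$ and $\e_{i-1}$. So the limit set contains $\e_{i-1}$, and by repetition it contains all three vertices.
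\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:grids}]
The matrix $C$ is symmetric, so all trajectories converge by Theorem~\ref{thm:reciprocal}(i).

For statement~(i), return probabilities on the periodic grid are at least those on $\mathbb Z^d$. The simple random walk on $\mathbb Z^d$ is recurrent for $d=1,2$. Hence $G_t\geq3$ for some $t$ independent of $\ell$, and Theorem~\ref{thm:diffuse} applies.

For statement~(ii), we recall the standard hitting time estimate; see~\cite{AF}. With $P_t=\exp(-tL)$,
\[
 c_iH_{ji}=\int_0^\infty\big(P_t(i,i)-P_t(j,i)\big)\,dt .
\]
The spectral gap has order $\ell^{-2}$, so the part $t>\ell^{5/2}$ is $o(1)$, uniformly in $i$ and $j$. On the remaining part, discard the term $-P_t(j,i)$. We have $P_t(i,i)=O(\min\{1,t^{-3/2}\}+\ell^{-3})$, and for fixed $t$ this probability converges to the corresponding one on $\mathbb Z^3$. Hence $\limsup_{\ell\to\infty}g$ is at most the mean number of visits to the origin on $\mathbb Z^3$, which is $1.516\ldots$~\cite{Watson}. For large $\ell$ we thus have $g<8/5$ and $1/\theta<5$. Statements~(ii) and~(iv) of Theorem~\ref{thm:reciprocal} complete the proof.
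\end{IEEEproof}

\end{document}
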